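# The Jumps of the Minimum-Time Value Function of a Linear Plant as the Target Set Shrinks to a Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replacing a point target by a tolerance set of size $\varepsilon$ can make the minimum-time Value Function discontinuous. We determine the size of the largest jump as $\varepsilon\to0$. Consider a controllable linear plant with a compact, convex, symmetric control set, and a convex target about the origin whose support function is $C^2$ away from zero, such as a sphere. Either there are no jumps for small $\varepsilon$, or the largest jump has exact order $\varepsilon^{1/m}$ for an explicit integer $m$. Under a nondegeneracy condition, which cannot be dropped, the leading constant is also obtained. We then consider a chain of $n\ge3$ integrators with an $\ell^p$ ball as target, $2\le p\le\infty$. The largest jump is asymptotic to an explicit multiple of $\varepsilon^{1/(n-q)}$, where $1/p+1/q=1$, and jumps of this size occur on every isochrone. For the double integrator with unit control bound, the same exponent holds when $p>2$, a square of half-side $\varepsilon$ gives a largest jump of exactly $2\varepsilon$, and a circle gives a continuous Value Function if and only if its radius is at most one.

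## 1 Introduction

In this paper we measure the discontinuities that a terminal tolerance creates in the time-to-go. The question comes from Pachter and Weintraub [1], who apply Isaacs' method [2] to Pontryagin's double integrator [3] with a circular and with a square target set. They argue that point capture should be understood as the limit of capture by a small sphere. They also observe that the Value Function can jump across touch-and-go trajectories, and that these jumps are absent when the target is a point. How fast do the jumps disappear in the limit, and does the answer depend on the shape of the target? In engineering terms, the largest jump is the delay that an arbitrarily small error in the initial state can cause.

Earlier work is mainly concerned with whether jumps occur. Attainability conditions which exclude them are given in [4, Ch. IV] and [5], and the regularity theory for linear plants and convex targets in [6] assumes continuity. The closest work is that of Armstrong, Denny and LeCrone [7], who describe the discontinuity set for a fixed target and give conditions under which it extends away from the target. Quan, Wang, Wang and Yan [8] compare small spherical targets with the point target and characterize when the optimal controls agree. For the size of the jumps, the only estimate we know of follows from the classical Hölder continuity of the point-target Value Function; see [4, 9]. For a single-input plant of order $n$ it bounds the jumps by $O(\varepsilon^{1/n})$.

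We show that this order is never attained by shrinking a fixed convex target, and that the true order depends on the shape. For the triple integrator, a sphere of radius $\varepsilon$ gives a largest jump asymptotic to $4\varepsilon$. A cube of half-side $\varepsilon$ gives $\sqrt{8\varepsilon}$, and the $\ell^p$ balls give every exponent in between.

The tools are classical. They are the description of reachable sets by support functions [10], the small-time scaling used for fast controls [11], and the solution of Zolotarev's problem in $L^1$ [12].

Section 2 poses the control problem and derives two tests which bound the jumps. Section 3 treats round target sets for a general linear plant and leads to Theorem 3.1. Section 4 passes from the circle to the square for a chain of integrators and leads to Theorem 4.1. Section 5 concludes.

## 2 Control Problem

In non-dimensional variables the plant is
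$$\dot x=Ax+Bu,\qquad x\in\mathbb R^n,\quad u(t)\in\Omega .$$
The control set $\Omega$ is compact, convex and symmetric about zero, with nonempty interior. Its support function $h$ is therefore a norm. Put
$$M_j\triangleq B^{\top}(A^{\top})^j,\qquad W_j\triangleq\{\lambda\in\mathbb R^n \mid M_0\lambda=\dots=M_{j-1}\lambda=0\}.$$
The plant is assumed controllable, and $k$ is the least integer with $W_k=\{0\}$.

The target set is $\varepsilon K$, where $K$ is compact and convex and contains the origin in its interior. The support function of $K$ is $\sigma(\lambda)\triangleq\max_{\xi\in K}\langle\lambda,\xi\rangle$. The letters $c,C$ denote positive constants independent of $\varepsilon$.

The states which can be steered into the target at exactly time $t$ form the set
$$R(t)=\Big\{e^{-At}\Big(y+\int_0^te^{A\tau}Bv(\tau)\,d\tau\Big)\ \Big|\ y\in\varepsilon K,\ v(\tau)\in\Omega\Big\},$$
where $v(\tau)=-u(t-\tau)$. This set is compact and convex, contains the origin in its interior, and varies continuously with $t$. The Value Function is $V(x)\triangleq\min\{t\ge0\mid x\in R(t)\}$, with $V=\infty$ where there is no such $t$. Its sublevel sets are compact, so it is lower semicontinuous.

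The *jump* at a state with $V(x)<\infty$ is
$$\limsup_{x'\to x}V(x')-V(x).$$
This is the difference between the times needed to penetrate and to touch the target. Indeed, the infimum $V^\circ$ of the times of arrival in the interior is upper semicontinuous. Dividing a control by $\rho>1$ gives $V(x)\le V^\circ(x)\le V(\rho x)$, so $V^\circ=\limsup V$.

For $S>0$, the *$S$-isochrone* is the boundary of $\{V\le S\}$. We study
$$J(\varepsilon)\triangleq\text{supremum of the jumps outside }\varepsilon K,\qquad J(\varepsilon;S)\triangleq\text{supremum of the jumps on the }S\text{-isochrone}.$$

### 2.1 Isaacs' Method

We work in retrograde time $\tau$. A *costate* is a nonzero solution of $\mathring\lambda=A^\top\lambda$ on $\mathbb R$, where the ring denotes $d/d\tau$. Its switching function is $\varphi\triangleq B^\top\lambda$, so that $\varphi^{(j)}=M_j\lambda$. By controllability, $\varphi$ does not vanish on any interval.

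By the separation theorem, $x\notin\operatorname{int}R(t)$ if and only if some costate satisfies
$$\langle\lambda(t),x\rangle\ge\varepsilon\sigma(\lambda(0))+\int_0^th(\varphi)\,d\tau. \tag{1}$$
The origin of $\tau$ may be shifted. Two tests follow.

**Upper test.** Call $t>0$ *critical* if some costate satisfies
$$\varepsilon\big[\sigma(\lambda(t))-\sigma(\lambda(0))\big]\ge\int_0^th(\varphi)\,d\tau. \tag{2}$$
If $t$ is not critical, then (1) gives $\varepsilon K\subset\operatorname{int}R(t)$. An optimal control for $x$ then carries all states near $x$ into $R(t)$ in time $V(x)$. Therefore, *if $t$ is not critical, every jump is at most $t$*. In this case the isochrones with $S\ge t$ lie outside the target, so $J(\varepsilon)\ge J(\varepsilon;S)$ for $S\ge t$.

**Lower test.** Fix $y\in\varepsilon K$, times $\theta,S>0$, and a measurable $v:[0,S]\to\Omega$. Suppose that for each $t\in(0,\theta]$ there is a costate, which may depend on $t$, such that
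$$\langle\lambda(0),y\rangle-\varepsilon\sigma(\lambda(-t))-\int_{-t}^0h(\varphi)\,d\tau\ \ge\ \int_0^S\big[h(\varphi)-\langle\varphi,v\rangle\big]\,d\tau. \tag{3}$$
Let $x=e^{-AS}\big(y+\int_0^Se^{A\tau}Bv\,d\tau\big)\in R(S)$. Then $\langle\lambda(S),x\rangle=\langle\lambda(0),y\rangle+\int_0^S\langle\varphi,v\rangle\,d\tau$. By (1) and (3), $x\notin\operatorname{int}R(S+t)$ for $0<t\le\theta$. In particular $x\ne0$.

Take the largest $\rho\ge1$ with $V(\rho x)\le S$. The state $\rho x$ lies on the $S$-isochrone. For $\rho'>\rho$ we have $V(\rho'x)>S$. Also $\rho'x\notin R(S+t)$ for $0<t\le\theta$, since otherwise $x$ would be interior to that convex set. Hence $V(\rho'x)\ge S+\theta$. Therefore *condition (3) implies $J(\varepsilon;S)\ge\theta$*.

A special case uses a single costate. Choose $y$ to maximize $\langle\lambda(0),y\rangle$ and $v(\tau)$ to maximize $\langle\varphi(\tau),v\rangle$. After a shift of $\tau$ we obtain
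$$\varepsilon\frac{d}{d\tau}\sigma(\lambda)\ge h(\varphi)\ \text{ a.e. on an interval of length }\theta\quad\Longrightarrow\quad J(\varepsilon;S)\ge\theta\ \text{ for all }S>0. \tag{4}$$

### 2.2 Switching Function

Two facts about $\varphi$ are needed.

First, on a short interval $\varphi$ is nearly a polynomial. Let $\Lambda=\sum_{j<k}t^j|M_j\lambda(0)|$. Controllability gives $\Lambda\ge ct^{k-1}|\lambda(0)|$ for $t\le1$. Thus $s\mapsto\varphi(ts)$ differs from its Taylor polynomial of degree $k-1$ by $O(t^k|\lambda(0)|)=O(t\Lambda)$ in $C^k[0,1]$. All norms on these polynomials are equivalent. Therefore, for small $t$ and every costate,
$$t^{k-1}|\lambda(0)|+\sum_{j=0}^kt^j\max_{[0,t]}|\varphi^{(j)}|\le C I,\qquad I\triangleq\frac1t\int_0^th(\varphi)\,d\tau. \tag{5}$$
Moreover, along any sequence of costates and times $t\to0$, the functions $\varphi(ts)/I$ have a subsequence converging in $C^k[0,1]$ to a polynomial of degree less than $k$.

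The second fact is the solution of Zolotarev's problem in $L^1$, given by Galeev [12]. The case $\gamma=0$ is the theorem of Korkine and Zolotarev. Let $N\ge1$ and take an interval of length $t$. Among real polynomials with $\varphi^{(N)}\equiv1$ and with $\varphi^{(N-1)}=\gamma t$ at the midpoint,
$$\min\int|\varphi|=\frac{t^{N+1}H(2N\gamma)}{4^NN!},\qquad H(z)\triangleq\begin{cases}1+z^2,&|z|\le1,\\ 2|z|,&|z|\ge1.\end{cases} \tag{6}$$
For $\gamma\ge0$ there is a minimizer which is nonnegative to the right of the interval. For $\gamma=0$ it has $N$ zeros inside the interval.

We verify this normalization. An affine change of variable reduces (6) to $\min\int_{-1}^1|P|=2^{1-N}H(z)$ over $P=s^N+zs^{N-1}+\cdots$, with $z=2N\gamma$. By reflection we may take $z\ge0$. Let $U_j$ be the Chebyshev polynomials of the second kind, with $U_{-1}=0$, and put
$$P_z=\begin{cases}2^{-N}(U_N+2zU_{N-1}+z^2U_{N-2}),&0\le z<1,\\ 2^{1-N}(s+z)U_{N-1},&z\ge1.\end{cases}$$
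Write $s=\cos\omega$ and $\zeta=e^{i\omega}$. Every admissible $P$ satisfies
$$2^NP\sin\omega=\sin(N+1)\omega+2z\sin N\omega+\text{lower harmonics}.$$
For $z<1$, $P_z$ has the sign of $\operatorname{Im}E$, where $E=\zeta^N(\zeta+z)/(1+z\zeta)$ has modulus one. Hence
$$\operatorname{sign}P_z=\frac4\pi\sum_{l\text{ odd}}\frac{\operatorname{Im}E^l}{l}=\frac4\pi\big[z\sin N\omega+(1-z^2)\sin(N+1)\omega\big]+\text{higher harmonics}.$$
For $z\ge1$ the sign is that of $\sin N\omega$. In both cases $\int_{-1}^1P\operatorname{sign}P_z\,ds=2^{1-N}H(z)$ for all admissible $P$. So $P_z$ is a minimizer, and it has the stated properties.

Since $H(z)\ge2|z|$, (6) with $N=m+1$ gives
$$\Big|\int_0^1P^{(m)}\,ds\Big|\le4^mm!\int_0^1|P|\,ds\qquad\text{if }\deg P\le m+1, \tag{7}$$
where degrees below $m+1$ follow by continuity.

### 2.3 Arbitrary Convex Target Set

The function $\sigma$ is Lipschitz, so the left side of (2) is at most $C\varepsilon t|\lambda(0)|$ for small $t$. By (5), the right side is at least $ct^k|\lambda(0)|$. A small critical time therefore satisfies $t^{k-1}\le C\varepsilon$.

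In the other direction, let $j\ge1$. Suppose that $\lambda_0\in W_j$ is an outward normal to $K$ at $\xi$ and that $\langle\lambda_0,A\xi\rangle>0$. The function $F(\tau)=\sigma(e^{A^\top\tau}\lambda_0)$ is a maximum of functions with uniformly bounded second derivatives on $[0,1]$, so $F+C\tau^2$ is convex there. Its right derivative at zero is at least $\langle\lambda_0,A\xi\rangle$. Hence $F'\ge c$ a.e. on a fixed interval to the right of zero. On that interval $h(\varphi)\le C\tau^j$, so (4) applies with $\theta=c\varepsilon^{1/j}$. This proves the following.

**Proposition 2.1.** *Let $k\ge2$. For small $\varepsilon$, every jump is at most $C\varepsilon^{1/(k-1)}$. If some $\lambda_0\in W_j$, $j\ge1$, is an outward normal to $K$ at a point $\xi$ with $\langle\lambda_0,A\xi\rangle>0$, then for small $\varepsilon$ the quantities $J(\varepsilon)$ and $J(\varepsilon;S)$, $S>0$, are all at least $c\varepsilon^{1/j}$.*

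## 3 Round Target Set

In this section $\sigma$ is $C^2$ away from the origin. This covers spheres, ellipsoids, and all $C^2$ convex targets of positive curvature.

### 3.1 Usable Part

The point of the target with outward normal $\lambda$ is $\varepsilon\nabla\sigma(\lambda)$. At this point,
$$\min_{u\in\Omega}\langle\lambda,Ax+Bu\rangle=\varepsilon f(\lambda)-h(B^\top\lambda),\qquad f(\lambda)\triangleq\langle\lambda,A\nabla\sigma(\lambda)\rangle .$$
As in [1], negative, zero and positive values define the Usable Part (UP), its boundary (BUP) and the Non-Usable Part (NUP). Along a costate, $\frac d{d\tau}\sigma(\lambda)=f(\lambda)$. The function $f$ is positively homogeneous of degree one and $C^1$ away from zero. With $f(0)=0$ it is Lipschitz.

Define
$$m\triangleq\text{the largest }j\ge1\text{ such that }f>0\text{ somewhere on }W_j, \tag{8}$$
and set $m=0$ if there is no such $j$. Then $m\le k-1$. When $m\ge1$, it is the highest order to which a switching function can vanish at a normal to the NUP. For a sphere, $f=\lambda^\top A\lambda/|\lambda|$, so (8) asks for the last $W_j$ on which $A+A^\top$ is not negative semidefinite.

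Since $f$ is Lipschitz and nonpositive on $W_{m+1}$,
$$f(\lambda)\le C\operatorname{dist}(\lambda,W_{m+1})\le C\sum_{j\le m}|M_j\lambda|. \tag{9}$$
There are two cases.

1. Let $m=0$. For small $\varepsilon$, (9) gives $\varepsilon f(\lambda)\le\frac12h(\varphi)$. No time is critical, so all jumps vanish.
2. Let $m\ge1$. By (9) and (5), $\int_0^tf(\lambda)\,d\tau\le Ct^{-m}\int_0^th(\varphi)\,d\tau$ for small $t$. A small critical time thus satisfies $t^m\le C\varepsilon$, and every jump is $O(\varepsilon^{1/m})$. Proposition 2.1 with $j=m$ gives the matching lower bound.

### 3.2 Largest Jump

Let $m\ge1$ and put
$$\kappa\triangleq\sup_{\lambda\in W_m\setminus W_{m+1}}\frac{f(\lambda)}{h(M_m\lambda)}. \tag{10}$$
By (8) and (9), $0<\kappa<\infty$. We compare $J(\varepsilon)^m/\varepsilon$ with $4^mm!\,\kappa$.

**Lower bound.** Let $0<L<4^mm!\,\kappa$ and $\theta=(L\varepsilon)^{1/m}$. Choose $\lambda_0\in W_m$ such that $\nu\triangleq M_m\lambda_0$ satisfies $0<Lh(\nu)<4^mm!\,f(\lambda_0)$. The switching function $\varphi_0(\tau)=B^\top e^{A^\top\tau}\lambda_0$ obeys
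$$\varphi_0^{(i)}(\tau)=\nu\frac{\tau^{m-i}}{(m-i)!}+O(|\tau|^{m-i+1}),\qquad 0\le i\le m. \tag{11}$$
Let $P(s)=\sum_{i=0}^ma_is^{m-i}/(m-i)!$ be the minimizer in (6) on $[-1,0]$ for $N=m$ and $\gamma=0$. Then $a_0=1$, and all $a_i$ are positive because the zeros of $P$ are negative.

In the lower test take $y=\varepsilon\nabla\sigma(\lambda_0)$, and let $v(\tau)$ maximize $\langle\varphi_0(\tau),v\rangle$. For $0<t\le\theta$ use the costate with
$$\lambda(0)=\sum_{i=0}^ma_it^i(A^\top)^i\lambda_0,\qquad\text{so that}\qquad\varphi=\sum_{i=0}^ma_it^i\varphi_0^{(i)}. \tag{12}$$
On $[-t,0]$, (11) gives $\varphi(\tau)=\nu t^mP(\tau/t)+O(t^{m+1})$. We also have
$$\lambda(0)-\lambda(-t)=tA^\top\lambda_0+O(t^2),\qquad \sigma(\lambda(-t))=\langle\lambda(-t),\nabla\sigma(\lambda_0)\rangle+O(t^2).$$
Since $t^m\le L\varepsilon$, the left side of (3) equals
$$\varepsilon tf(\lambda_0)-\frac{h(\nu)\,t^{m+1}}{4^mm!}+O(\varepsilon t^2)\ \ge\ c\,\varepsilon t. \tag{13}$$

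To bound the right side, take $S=C\varepsilon^{1/m}$ with $C$ so large that $S\ge\theta$ and $S$ is not critical. The functions $\ell_\tau(z)=h(z)-\langle z,v(\tau)\rangle$ are nonnegative, sublinear and uniformly Lipschitz, and $\ell_\tau(\varphi_0(\tau))=0$. For $\tau>0$, (11) gives first $\ell_\tau(\nu)=O(\tau)$ and then $\ell_\tau(\varphi_0^{(i)}(\tau))=O(\tau^{m-i+1})$. By (12) and sublinearity, $\ell_\tau(\varphi(\tau))=O(tS^m)$ on $(0,S]$.

The right side of (3) is thus $O(tS^{m+1})=o(\varepsilon t)$. Therefore $J(\varepsilon)\ge(L\varepsilon)^{1/m}$ for small $\varepsilon$.

**Upper bound.** Here we assume the nondegeneracy condition
$$f<0\quad\text{on }W_{m+2}\setminus\{0\}. \tag{14}$$
By (8), $f\le0$ there in any case. The condition is automatic if $k\le m+2$.

Suppose that $t=(L\varepsilon)^{1/m}$ is critical along a sequence $\varepsilon\to0$. We show that $L\le4^mm!\,\kappa$. Normalize the costates in (2) by $|\lambda(0)|=1$. After passing to a subsequence, $\lambda(0)\to\lambda_*$, and $\psi(s)\triangleq\varphi(ts)/I$ converges in $C^k[0,1]$ to a polynomial $Q$ with $\int_0^1h(Q)\,ds=1$. Inequality (2) reads
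$$I\le\varepsilon\int_0^1f(\lambda(ts))\,ds. \tag{15}$$
Hence $f(\lambda_*)\ge0$ and $I=O(t^m)$. By (5), $\lambda_*\in W_m$. By (14), $\lambda_*\notin W_{m+2}$, so (5) also gives $I\ge ct^{m+1}$. Thus $\psi^{(j)}(0)\to0$ for $j\ge m+2$, and $\deg Q\le m+1$.

We claim that there is a $v\in\Omega$ such that, as $\lambda\to\lambda_*$,
$$f(\lambda)\le\kappa\langle M_m\lambda,v\rangle+C\sum_{j<m}|M_j\lambda|+o(1)\,|M_m\lambda|. \tag{16}$$

1. If $M_m\lambda_*\ne0$, choose $v$ with $\langle M_m\lambda_*,v\rangle=h(M_m\lambda_*)$. Then (16) follows from (10) and continuity.
2. If $M_m\lambda_*=0$, then $\lambda_*\in W_{m+1}$ and $f(\lambda_*)=0$. The inequality $f\le\kappa h(M_m\,\cdot)$ holds on all of $W_m$. Differentiating it at $\lambda_*$ gives $|df(\lambda_*)w|\le\kappa h(M_mw)$ for $w\in W_m$. By the Hahn–Banach theorem there is a $v\in\Omega$ with $df(\lambda_*)w=\kappa\langle M_mw,v\rangle$ on $W_m$. Let $\pi$ be the orthogonal projection onto $W_{m+1}$. Then
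$$f(\lambda)\le f(\lambda)-f(\pi\lambda)=df(\lambda_*)\lambda+o(|\lambda-\pi\lambda|).$$
The linear form $df(\lambda_*)\lambda-\kappa\langle M_m\lambda,v\rangle$ vanishes on $W_m$, so it is $O(\sum_{j<m}|M_j\lambda|)$. Together with the second inequality in (9), this gives (16).

Multiply (15) by $t^m/(\varepsilon I)$ and insert (16). The terms with $j<m$ become $Ct^{m-j}|\psi^{(j)}|$ and tend to zero. Using (7), we obtain
$$L\le\kappa\int_0^1\langle Q^{(m)},v\rangle\,ds\le4^mm!\,\kappa\int_0^1|\langle Q,v\rangle|\,ds\le4^mm!\,\kappa .$$
The upper test now completes the proof of the following.

**Theorem 3.1.** *For the plant of Section 2, let $\sigma$ be $C^2$ away from the origin, and let $m$ be given by (8).*

1. *If $m=0$, then for small $\varepsilon$ the Value Function is continuous wherever it is finite.*
2. *If $m\ge1$, then for small $\varepsilon$ the quantities $J(\varepsilon)$ and $J(\varepsilon;S)$ lie between $c\varepsilon^{1/m}$ and $C\varepsilon^{1/m}$, uniformly in $S>0$.*
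3. *If $m\ge1$ and (14) holds, then with $\kappa$ given by (10),*
$$J(\varepsilon)\sim4\,(m!\,\kappa\,\varepsilon)^{1/m}\qquad(\varepsilon\to0).$$

Every controllable plant admits a target with $m=0$. Choose a stabilizing gain $F$ and a matrix $X\succ0$ with $(A+BF)X+X(A+BF)^\top\prec0$. For the Lyapunov ellipsoid $\sigma(\lambda)=(\lambda^\top X\lambda)^{1/2}$ we then have $f\le0$ on $W_1$.

### 3.3 A Degenerate Plant

Condition (14) cannot be dropped. Let $K$ be the unit ball of $\mathbb R^4$, $\Omega=[-1,1]$ and $B=e_4$. Define $A$ by the costate equations
$$\mathring\lambda_1=\lambda_3-\lambda_2,\qquad\mathring\lambda_2=\lambda_1-\lambda_3,\qquad\mathring\lambda_3=\lambda_2-\lambda_4,\qquad\mathring\lambda_4=\lambda_3 .$$
Here $\varphi=\lambda_4$, $W_j=\operatorname{span}(e_1,\dots,e_{4-j})$ and $f=\lambda_1\lambda_3/|\lambda|$. Thus $m=\kappa=1$, while $f=0$ on $W_3$.

Put $\delta=\varepsilon^{7/4}$, $\bar\lambda=(1,3\varepsilon,\delta,0)$ and $y=\varepsilon\bar\lambda/|\bar\lambda|$. The left side of (3) is
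$$\int_{-t}^0\big(\varepsilon f(\lambda)-|\varphi|\big)\,d\tau+O\big(\varepsilon|\lambda(0)-\bar\lambda|^2\big).$$

1. For $0<t\le3\varepsilon$ take $\lambda(0)=(1,3\varepsilon,\delta,\delta t/2)$. On $[-t,0]$ we have $f=\delta+o(\delta)$ and $\varphi=\delta(\tau+t/2)+o(\delta t)$. The left side is $\delta t(\varepsilon-t/4+o(\varepsilon))>0$.
2. For $3\varepsilon\le t\le7\varepsilon$ take $\lambda(0)=(1,3\varepsilon,(3\varepsilon)^2/2,(3\varepsilon)^3/6)$. With $s=3\varepsilon+\tau$ we have $f=s^2/2+O(\varepsilon^4)$ and $\varphi=s^3/6+O(\varepsilon^5)$ on $[-t,0]$. The left side is
$$\tfrac1{24}\big[27\varepsilon^4+(t-3\varepsilon)^3(7\varepsilon-t)\big]+o(\varepsilon^4)>0.$$

In both cases $\varphi,\varphi',\varphi''$ are nonnegative at zero, and $\varphi'''=\lambda_1-2\lambda_3>0$ on a fixed interval $[0,S]$. With $v\equiv1$ the right side of (3) vanishes. Therefore $J(\varepsilon)\ge7\varepsilon$ for small $\varepsilon$, whereas the formula of Theorem 3.1(3) would give $4\varepsilon$.

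## 4 From the Circular to the Square Target Set

Consider the chain of $n\ge2$ integrators
$$\dot x_1=x_2,\quad\dots,\quad\dot x_{n-1}=x_n,\quad\dot x_n=u,\qquad|u|\le1. \tag{17}$$
A control bound $\alpha$, as in [1], is handled by replacing $\varepsilon$ with $\varepsilon/\alpha$. The switching functions are the nonzero polynomials of degree less than $n$, with $\lambda_i=\varphi^{(n-i)}$. Also $k=n$ and $W_j=\operatorname{span}(e_1,\dots,e_{n-j})$.

Let $K$ be the unit ball of $\ell^p$, $1<p\le\infty$. Then $\sigma=\|\cdot\|_q$ with $1/p+1/q=1$. The circle and the square of [1] are the cases $n=2$, $p=2$ and $n=2$, $p=\infty$.

Each direct use of (3) below has $v\equiv1$ and $\varphi\ge0$ on $[0,\infty)$. The right side of (3) is then zero, so the lower bounds hold on all isochrones at once.

### 4.1 The Range $1<p\le2$

Here $q\ge2$, so $\sigma$ is $C^2$ away from zero. With $\xi=\nabla\sigma(\lambda)$ we have $f=\sum_{i<n}\lambda_i\xi_{i+1}$. This vanishes on $\operatorname{span}(e_1)$. On $\operatorname{span}(e_1,e_2)$, when $\lambda_2\ne0$,
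$$\frac{f(\lambda)}{|\lambda_2|}=\operatorname{sign}(\lambda_1\lambda_2)\,|\xi_1|^{p-1}|\xi_2|^{2-p},\qquad|\xi_1|^p+|\xi_2|^p=1 .$$
The supremum of this ratio is
$$\kappa_p\triangleq\big[(p-1)^{p-1}(2-p)^{2-p}\big]^{1/p},\qquad\kappa_2=1. \tag{18}$$

1. Let $n\ge3$. Then $m=n-2$ and $\kappa=\kappa_p$, and (14) holds because $W_n=\{0\}$. So Theorem 3.1(3) applies. In its lower bound we may take $\lambda_0$ with nonnegative entries. The polynomial $\varphi$ in (12) then has nonnegative coefficients, and (13) gives the same lower bound for every $S$.
2. Let $n=2$. If $\varepsilon\kappa_p>1$, then $\varepsilon f>|\lambda_2|$ on a nonempty open set, and (4) gives a jump on every isochrone. If $\varepsilon\kappa_p\le1$, then $\varepsilon f\le|\lambda_2|$, with equality on at most two lines through the origin. A costate with $\lambda_1\ne0$ meets each such line at most once. One with $\lambda_1=0$ has $f=0<|\varphi|$. Hence no time is critical, and $V$ is continuous.

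### 4.2 The Range $2<p\le\infty$

Now $1\le q<2$. Put $N=n-1$ and
$$g(\gamma)\triangleq\frac{|\gamma+\frac12|^q-|\gamma-\frac12|^q}{q},\qquad\Gamma_{n,p}\triangleq4^NN!\max_{0\le\gamma\le1/(2N)}\frac{g(\gamma)}{1+4N^2\gamma^2}. \tag{19}$$
The function $g$ is odd, and it is positive and concave on $(0,\infty)$. So $g(\gamma)/\gamma$ is nonincreasing there. Since $H$ is linear on $[1,\infty)$, the maximum in (19) is also the maximum of $g(\gamma)/H(2N\gamma)$ over $\mathbb R$. Let it be attained at $\gamma_*\in(0,1/(2N)]$.

**Upper bound, $n\ge2$.** Suppose that $t=(L\varepsilon)^{1/(n-q)}$ is critical along a sequence $\varepsilon\to0$. With $|\lambda(0)|=1$, (2) gives $I\le C\varepsilon$. Then (5) gives $\lambda_i=O(t^{i-q})$ on $[0,t]$, which tends to zero for $i\ge2$. Since $\sigma$ is even, we may renormalize so that $\lambda_1=1$.

Let $\mu=\max_{i\ge2}t^{2-i}\max_{[0,t]}|\lambda_i|$. Then $0<\mu\to0$, and almost everywhere on $[0,t]$,
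$$\Big|\frac d{d\tau}\sigma(\lambda)\Big|\le\sum_{i\ge2}|\lambda_i|^{q-1}|\lambda_{i-1}|\le C\mu^{q-1}.$$
Now (5) and (2) give $t^{n-2}\mu\le CI\le C\varepsilon\mu^{q-1}$. Hence $\mu\le Ct$, that is,
$$\lambda_1=1,\qquad\lambda_i=O(t^{i-1})\ \text{ on }[0,t]. \tag{20}$$
It follows that $\sigma(\lambda)=1+|\lambda_2|^q/q+O(t^{2q})$. Write $\lambda_2(t/2)=\gamma t$. By (2) and (6),
$$\varepsilon t^q\big(g(\gamma)+O(t^q)\big)\ge\frac{t^nH(2N\gamma)}{4^NN!}.$$
Since $H\ge1$, this gives $L\le\Gamma_{n,p}$.

**Lower bound, $n\ge3$.** Let $0<L<\Gamma_{n,p}$ and set
$$\theta=(L\varepsilon)^{1/(n-q)},\qquad b=(\gamma_*+\tfrac12)\theta\in[\theta/2,\theta],\qquad y=\frac{\varepsilon\,(1,b^{q-1},0,\dots,0)}{(1+b^q)^{1/p}} .$$
Then $\|y\|_p=\varepsilon$. For $0<t\le\theta$, let $Z(t)$ be the minimum of $\int_{-t}^0|\varphi|\,d\tau$ over the costates with $\lambda_1=1$ and $\lambda_2(\tau)=b+\tau$. The midpoint value $b-t/2$ is nonnegative. So (6) provides a minimizer with $\varphi\ge0$ on $[0,\infty)$, and we use it in (3).

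By (6), $Z(t)\le C\theta t^{n-1}$. Then (5) gives $\lambda_i(-t)=O(\theta t)$ for $i\ge3$. Therefore
$$\langle\lambda(0),y\rangle=\varepsilon(1+b^q)^{1/q},\qquad\sigma(\lambda(-t))^q=1+|b-t|^q+O(\theta^qt^q).$$
Put $G(t)=(b^q-|b-t|^q)/q$. This function is concave, with $G(0)=0$ and $G(\theta)=g(\gamma_*)\theta^q$. Hence $G(t)\ge g(\gamma_*)\theta^{q-1}t$, and $\theta^qt^q=o(G(t))$. Uniformly for $0<t\le\theta$, the left side of (3) is thus
$$(1+o(1))\,\varepsilon G(t)-Z(t). \tag{21}$$

The ratio $Z/G$ is nondecreasing on $(0,\theta]$, as we check on two intervals.

1. On $(0,b]$ the linear branch of $H$ applies, so $Z(t)/t$ is a positive multiple of $t^{N-1}(2b-t)$. This is nondecreasing because $N\ge2$. By concavity, $G(t)/t$ is nonincreasing.
2. On $[b,\theta]$, $G$ is positive and nonincreasing. The function $Z$ is nondecreasing by its definition.

Therefore $Z(t)/G(t)\le Z(\theta)/G(\theta)=\varepsilon L/\Gamma_{n,p}$, and (21) is positive for small $\varepsilon$. The lower test gives $J(\varepsilon;S)\ge\theta$ for all $S$.

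### 4.3 The Double Integrator with $2<p\le\infty$

The last monotonicity argument needs $n\ge3$, so the plant of [1] is treated separately.

**The square, $p=\infty$.** A costate with $\lambda_1=0$ cannot satisfy (2). Otherwise take $\lambda_1=1$, and let $\lambda_2$ run from $a$ to $b=a+t$. The left side of (2) is $\varepsilon(|b|-|a|)\le\varepsilon|a+b|$. The right side is positive and at least $t|a+b|/2$. So no $t>2\varepsilon$ is critical.

Conversely, take $y=(\varepsilon,\varepsilon)$ and $\lambda(\tau)=(1,t+\tau)$. The left side of (3) is $\varepsilon t-t^2/2$, which is nonnegative for $t\le2\varepsilon$. Therefore $J(\varepsilon)=J(\varepsilon;S)=2\varepsilon$.

**The range $2<p<\infty$.** Put $r=\varepsilon^{1/(2-q)}$ and
$$c_p\triangleq1+\max\Big\{s_1+s_2\ \Big|\ s_1,s_2\ge0,\ \ s_1^2+s_2^2+\tfrac2qs_1^q\le1-\tfrac2p\Big\}. \tag{22}$$
For $w\ge0$, let $y_w=\varepsilon\big((1-w^pr^q)^{1/p},\,wr^{q-1}\big)$, a boundary point of the target. Consider a costate with $\lambda_1=1$ whose second component runs from $ar$ to $br$ on $[-t,0]$, so that $t=(b-a)r$. Since $\varepsilon r^q=r^2$, the left side of (3) at $y_w$ equals $r^2(\Phi_w(a,b)+o(1))$, uniformly for bounded $w,a,b$, where
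$$\Phi_w(a,b)\triangleq wb-\frac{w^p}p-\frac{|a|^q}q-\int_a^b|s|\,ds .$$
For $a\le0\le b$,
$$2\Phi_w(a,b)=w^2-\tfrac2pw^p-(b-w)^2-a^2-\tfrac2q|a|^q. \tag{23}$$

*Upper bound.* Let $L>0$, and suppose that some jump exceeds $Lr$ along a sequence $\varepsilon\to0$. Let $y=\varepsilon\xi$ be the end point of an optimal trajectory from the state in question. Applying the same control to nearby states shows that the jump at $y$ also exceeds $Lr$. Thus $y$ is a boundary point of the target and $y\notin\operatorname{int}R(Lr)$. Moreover $y$ is not in the UP, because from the UP a constant control enters the interior at once.

The costate supplied by (1) satisfies (2) with $t=Lr$. After a common change of sign of $y$ and $\lambda$, (20) applies. So $\lambda_1=1$, and $\lambda_2$ runs from $ar$ to $br$ with $a,b$ bounded and $b-a=L$. Inequality (1) gives $\xi_1+br\xi_2\ge1$, so $\xi_1>0$. Being outside the UP means $\varepsilon\xi_1^{p-1}\xi_2\ge|\xi_2|^{p-1}$, whence $0\le\xi_2\le\varepsilon^{1/(p-2)}=r^{q-1}$. Thus $y=y_w$ with $0\le w\le1$.

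Passing to a limit in (1) yields $\Phi_w(a,b)\ge0$ with $b-a=L$. This forces $b>0$. Note also that $w^2-\frac2pw^p\le1-\frac2p$.

1. If $a\le0$, then (23) gives $L\le w+|a|+|b-w|\le c_p$.
2. If $a>0$, Young's inequality gives $\Phi_w(a,b)\le(b-a)\big(w-\frac{a+b}2\big)$, so $a\le1$. Then $\Phi_w(0,b)=\Phi_w(a,b)+a^q/q-a^2/2\ge0$. The first case gives $L\le b\le c_p$.

*Lower bound.* Let $0<L<c_p$. By (22) and (23), we can choose $\eta\in(0,1)$, $w=\eta^{q-1}$ and $a_1\le0\le b_1$ with $\Phi_w(a_1,b_1)>0$ and $b_1-a_1>L$. Take $y=\varepsilon\nabla\sigma(1,\eta r)$, which equals $y_{w+o(1)}$.

For $t\le\eta r/2$ use $\lambda(0)=(1,\eta r)$. On $[-t,0]$ we have $\lambda_2=sr$ with $\eta/2\le s\le\eta$. There $\varepsilon f=(1+o(1))rs^{q-1}>rs=|\varphi|$, so (3) holds.

For larger $t$, consider the polygonal path in the $(a,b)$-plane from $(\eta/2,\eta)$ through $(0,\eta)$ to $(a_1,b_1)$. On the first segment,
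$$\Phi_w(a,\eta)=\int_a^\eta(s^{q-1}-s)\,ds>0.$$
On the second, $\Phi_w>0$ because (23) is concave in $(a,b)$. So $\Phi_w$ has a positive minimum on the path. Along it $b\ge0$, and $b-a$ takes every value in $[\eta/2,L]$. Therefore (3) holds for all $t\le Lr$ when $\varepsilon$ is small.

The results of this section are collected below.

**Theorem 4.1.** *Consider the chain (17) with target $\{\|x\|_p\le\varepsilon\}$, where $1<p\le\infty$ and $1/p+1/q=1$. Let $\kappa_p$, $\Gamma_{n,p}$ and $c_p$ be given by (18), (19) and (22). Then the following hold, with asymptotics as $\varepsilon\to0$.*

| Plant | Target | Largest jump |
|---|---|---|
| $n\ge3$ | $1<p\le2$ | $J(\varepsilon)\sim4\big((n-2)!\,\kappa_p\,\varepsilon\big)^{1/(n-2)}$ |
| $n\ge3$ | $2<p\le\infty$ | $J(\varepsilon)\sim(\Gamma_{n,p}\,\varepsilon)^{1/(n-q)}$ |
| $n=2$ | $1<p\le2$ | $V$ is continuous if and only if $\kappa_p\varepsilon\le1$ |
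| $n=2$ | $2<p<\infty$ | $J(\varepsilon)\sim c_p\,\varepsilon^{1/(2-q)}$ |
| $n=2$ | $p=\infty$ | $J(\varepsilon)=2\varepsilon$ for every $\varepsilon>0$ |

*Each formula for $J(\varepsilon)$ also holds for $J(\varepsilon;S)$, uniformly in $S>0$.*

For the cube, $g(\gamma)=2\gamma$ on the range in (19), so $\Gamma_{n,\infty}=2\cdot4^{n-2}(n-2)!$. For the circle, the third row confirms the discontinuity reported in [1] at radius $2$. It also shows that the discontinuity indicated there at radius $1$ is not present.

The sphere and the cube are extreme cases in a much larger class. Let $n\ge3$, and let $K$ be any target as in Section 2 which is symmetric under $x_3\mapsto-x_3$. This includes every convex tolerance specified through the magnitudes $|x_i|$. For small $\delta>0$, a point $\xi\in K$ with outward normal $\lambda_0=(\delta,1,0,\dots,0)\in W_{n-2}$ has $\xi_2>0$. Averaging it with its mirror image, we may take $\xi_3=0$. Then $\langle\lambda_0,A\xi\rangle=\delta\xi_2>0$, and Proposition 2.1 gives the following.

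**Corollary 4.2.** *For the chain (17) with $n\ge3$, let $K$ be as in Section 2 and symmetric under $x_3\mapsto-x_3$. Then, for small $\varepsilon$,*
$$c\,\varepsilon^{1/(n-2)}\le J(\varepsilon)\le C\,\varepsilon^{1/(n-1)}.$$
*The sphere attains the lower order and the cube attains the upper order.*

## 5 Conclusion

The jumps of the Value Function vanish as a convex target shrinks to a point, at a rate which depends on the shape of the target. For a controllable linear plant and a target whose support function is $C^2$ away from zero, they are either eventually absent or of exact order $\varepsilon^{1/m}$. The integer $m$ is read off from the normals to the NUP. For chains of three or more integrators, passing from the sphere to the cube changes the exponent continuously from $1/(n-2)$ to $1/(n-1)$.

The double integrator is exceptional among these chains, since a small circular tolerance leaves its Value Function continuous. From the triple integrator on, every sufficiently small convex tolerance on the magnitudes of the states produces a jump on every isochrone. A small Lyapunov ellipsoid produces none.

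Two cases are left open: the leading constant when (14) fails, and the sharp asymptotics for the $\ell^1$ ball.

## Data Availability

This work is theoretical and uses no data.
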